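# Spectral Clustering of Signed Graphs with Unknown Signal Strengths: Exact Limits via Matrix Pencils

Claude

*Autonomous unpublished manuscript*

**Abstract.** A signed Laplacian merges positive and negative edges into one matrix without knowing which of them carry the clusters. We determine how well such a matrix can perform in the Signed Stochastic Block Model. Our analysis covers Hermitian noncommutative rational functions of the two adjacency matrices, graded by the size $m$ of their linearization. With known parameters, clusters are detectable above signal-to-noise ratio $1$. We prove that with unknown parameters the optimal threshold is exactly $\sec\frac{\pi}{m+1}$, and we give a block tridiagonal Laplacian that attains it. For equal degrees we also find the exact detection region of every Signed Power Mean Laplacian with negative exponent. In the worst case, all of them are inferior to the new Laplacian with $m=5$. For $T$ layers and $m=\binom{T+q}{q}$, $q\le T$, the optimal threshold is of order $\sqrt{T/q}$. The lower bounds use no hardness conjecture.

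## 1. Introduction

In a signed network the clusters may be visible in the positive edges, in the negative edges, or only in the two together. Usually one does not know which case holds. Mercado, Tudisco and Hein (2019) addressed this with the Signed Power Mean Laplacian
$$L_p=\Big(\tfrac12(L^+_{\rm sym}+\varepsilon I)^p+\tfrac12(Q^-_{\rm sym}+\varepsilon I)^p\Big)^{1/p},$$
where $L^+_{\rm sym}$ is the normalized Laplacian of the positive graph $G^+$ and $Q^-_{\rm sym}$ is the normalized signless Laplacian of the negative graph $G^-$. On the expected graph, decreasing $p$ only helps, and $L_{-\infty}$ succeeds whenever $G^+$ or $G^-$ is informative. Near the detection limit, however, their concentration bound exceeds the spectral gap. This leaves open the question behind the construction: can one fixed way of merging the two graphs do as well as the best way for each instance?

**Contributions.** We show that no rational merging rule can, and we compute the loss exactly (Theorems 1 and 2). We then determine what the power mean achieves on sampled graphs (Theorem 3). Finally, we show that with many layers a bounded loss requires matrices of exponential size (Theorems 4 and 5). The proofs are in the appendices.

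**Notation.** We observe $T$ independent graphs on $n$ nodes, which form $k\ge2$ clusters of equal size, with $k$ fixed. In layer $t$ the entries $W^{(t)}_{xy}$, $x\le y$, are independent Bernoulli variables with mean $p^{(t)}_{\rm in}$ inside clusters and $p^{(t)}_{\rm out}$ between them. The expected degree and the signal strength are
$$d_t=\tfrac nk\big(p^{(t)}_{\rm in}+(k-1)p^{(t)}_{\rm out}\big),\qquad \theta_t=\tfrac nk\big(p^{(t)}_{\rm in}-p^{(t)}_{\rm out}\big)/\sqrt{d_t}.$$
Let $X_t$ be the compression of $W^{(t)}/\sqrt{d_t}$ to $\mathbf 1^\perp$. Then $X_t=\theta_t\Pi+Z_t$, where $\mathbb EZ_t=0$ and $\Pi$ projects onto the $(k-1)$-dimensional span of the centered cluster indicators.

A signed graph is the case $T=2$, with layers $G^+$ and $G^-$. There we reverse the signs of $X_2$ and $\theta_2$, so that $\theta_2>0$ means that $G^-$ is disassortative.

The signal-to-noise ratio (SNR) is $|\theta|^2$. We assume throughout that
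$$\eta_n:=d_{\min}^{-1/6}\log^{2/3}n+d_{\max}\sqrt{\log n}/n\to0,$$
that is, $\log^4n\ll d_t\ll n/\sqrt{\log n}$. Except in Theorem 5 and Lemma 1, $T$ and $\theta$ are fixed and limits are almost sure.

## 2. Related work

**Known signal strengths:** The matrix $\sum_t\theta_tX_t$ has an outlier exactly when $|\theta|^2>1$. This is the Kesten–Stigum threshold. For two clusters it is also the information-theoretic limit, see Lelarge et al. (2015) and Gong et al. (2026) for bounded degrees. Yang, Sen and Lu (2026) give an optimal spectral method for correlated Gaussian views with known parameters.

**Unknown signal strengths:** For two Gaussian views, Du, Hu and Lepsveridze (2026) approach the optimal threshold by searching over a grid of parameters. Both they and Yang, Sen and Lu ask for parameter-free methods for more views. For $T$ sparse layers of unknown signs, the sum of squares of Lei and Lin (2023) works at SNR about $\sqrt T$. Lei, Zhang and Zhu (2024) show that this is optimal for polynomial time up to logarithms, assuming the low-degree conjecture. Low-degree bounds also exclude certain polynomial matrices whose norm jumps by a constant factor (Kunisky et al., 2019). These results do not give the optimal threshold at a given size.

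**Outliers:** Belinschi, Bercovici and Capitaine (2021) locate the outliers of a given polynomial by linearization. Bandeira et al. (2024) derive phase transitions of spiked models from free probability. We use the same viewpoint to optimize over all methods.

### 2.1. Matrix Pencils

**Definition 1.** A *pencil of order $m$* is $\mathcal A(X)=A_0\otimes I-\sum_tA_t\otimes X_t$, with Hermitian $m\times m$ matrices $A_0,\dots,A_T$. A *spectral method of order $m$* is a Schur complement
$$\Phi=\mathcal A_{11}-\mathcal A_{12}\mathcal A_{22}^{-1}\mathcal A_{21}$$
for a splitting of $\mathbb C^m$ into two blocks, the second possibly empty. The coefficients do not depend on $\theta$.

All self-adjoint noncommutative polynomials and rational expressions have this form, also with matrix coefficients (Helton et al., 2018). Some examples:

| method | order at most |
|---|---|
| weighted sum of the layers | $1$ |
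| harmonic mean of $cI-X_1$ and $cI-X_2$ | $2$ |
| sum of squares $-\sum_tX_t^2$ | $T+1$ |
| $-(cI-X_1)^p-(cI-X_2)^p$, $p$ a negative integer | $1-2p$ |
| search over $m$ weighted sums (a diagonal pencil) | $m$ |

The limit $n\to\infty$ is described by operators on the $\ell^2$ space of finite words in the letters $1,\dots,T$. Let $\ell_t$ prepend the letter $t$. Let $\Omega$ be the basis vector of the empty word $\emptyset$, and let $P$ project onto it. Set
$$s_t=\ell_t+\ell_t^*,\qquad x^\theta_t=s_t+\theta_tP.$$
We call $\Phi$ *regular up to $\Lambda$* if $\mathcal A_{22}(x^\theta)$ is invertible whenever $|\theta|^2\le\Lambda$. This only says that the inverse in its definition exists in the limit.

For such $\theta$ the smallest eigenvalue of $\Phi(X)$ converges to $E(\theta)=\min\operatorname{sp}\Phi(x^\theta)$, by Proposition 1. We say that $\Phi$ *detects* $\theta$ if $E(\theta)<E(0)$.

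The *embedding* is the span of the $k-1$ bottom eigenvectors. It is *informative* if $\|(I\otimes\Pi)y\|$ stays bounded away from $0$ over its unit vectors $y$. It is *uninformative* if this quantity tends to $0$ uniformly.

### 2.2. The Signed Chain Laplacian

Let $m\ge2$, let $S$ be the $m\times m$ nilpotent shift, and let $\tau=\cos\frac\pi{m+1}$. We define
$$H_m=\Big(I+\frac{SS^\top+S^\top S}{2\tau}\Big)\otimes I-\frac{S\otimes(X_1-\mathrm iX_2)+S^\top\otimes(X_1+\mathrm iX_2)}{2\sqrt\tau}.$$
This is a method of order $m$. It depends on the model only through the two degrees, and applying it to a vector takes $O(m)$ products with each adjacency matrix.

## 3. Stochastic Block Model Analysis of Spectral Methods

In this section $T=2$. The first result limits all methods at once.

**Theorem 1.** *Let $N\ge3$ and $\Lambda\le\sec(\pi/N)$, and let $\Phi$ have order $m$ and be regular up to $\Lambda$. Draw $N$ segments of length $\sqrt\Lambda$ from the origin of the $\theta$-plane, at equal angles. On at least $N-m$ of them, $\Phi$ detects no point.*

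*If moreover $E(0)$ is not an eigenvalue of $\Phi(s)$, the embedding is uninformative at all but at most $m$ points of each such segment.*

The last hypothesis excludes degenerate methods such as $\Phi=0$, whose bottom eigenvectors are arbitrary. The Signed Chain Laplacian matches this bound.

**Theorem 2.** *The method $H_m$ has $E(0)=0$, and it detects $\theta$ if and only if $|\theta|^2>\sec\frac\pi{m+1}$. In that case its embedding is informative.*

Let $\Lambda_T(m)$ be the infimum of those $\Lambda$ for which some method of order $m$, regular up to $\Lambda$, detects every $\theta\in\mathbb R^T$ with $|\theta|^2=\Lambda$. Theorem 2, together with Theorem 1 for $N=m+1$ and $N=4m$, gives the following.

**Corollary 1.** *For every $m\ge2$,*
$$\Lambda_2(m)=\sec\frac{\pi}{m+1}.$$
*Even in the quadrant $\theta_1,\theta_2\ge0$, every method of order $m$ that is regular up to $\sec\frac\pi{4m}$ misses a point with that SNR.*

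So no fixed method reaches the Kesten–Stigum threshold. Coming within $\delta$ of it takes order $m\sim\pi/\sqrt{2\delta}$.

### 3.1. Threshold of the Signed Power Mean Laplacian

If $|p|$ grows with $n$, the order of the power mean is unbounded, so it needs its own analysis. Let $d_1=d_2=d$, $p=p_n<0$ and $0<\varepsilon=\varepsilon_n=o(\sqrt d)$. Suppose that
$$\frac{|p|}{(1+\varepsilon)\sqrt d}\to\beta\in[0,\infty].$$
We discard the first, trivial eigenvector. Thus $L_p$ *detects* $\theta$ if the limit of $\sqrt d\,(\lambda_2(L_p)-1-\varepsilon)$ is smaller than at $\theta=0$, and its embedding consists of eigenvectors $2,\dots,k$.

For $\beta<\infty$ let $f(x)=(e^{\beta x}-1)/\beta$, read as $x$ if $\beta=0$. For $a\in\mathbb R$ let
$$\mu_a=\frac{\sqrt{4-x^2}\,\mathbf 1_{[-2,2]}\,dx}{2\pi(1+a^2-ax)}+\mathbf 1_{|a|>1}(1-a^{-2})\,\delta_{a+1/a}.$$
There is a unique $y>2$ such that $h=1/(f(y)-f)$ satisfies $\int h^2d\mu_0=2(\int h\,d\mu_0)^2$. Write $y=a_*+1/a_*$ with $a_*>1$. Put $g(a)=\int h\,d\mu_a$ for $a\ne a_*$, and
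$$\phi(a)=\begin{cases}0&a=a_*,\\ -\infty&a>a_*\text{ and }g(a)\ge0,\\ 1/g(a)&\text{otherwise.}\end{cases}$$

**Theorem 3.**

- *If $\beta<\infty$, then $L_p$ detects $\theta$ if and only if $\Delta:=\phi(\theta_1)+\phi(\theta_2)-\phi(0)<0$. Its embedding is informative if $\Delta<0$ and uninformative if $\Delta>0$.*
- *If $\beta=0$, in particular for every fixed $p$, this condition reads $\theta_1+\theta_2>\sqrt2$.*
- *If $\beta=\infty$, then $L_p$ detects $\theta$ if and only if $\theta_1>1$ or $\theta_2>1$.*

Near the threshold, therefore, every fixed power behaves like the arithmetic mean, and the OR rule requires $|p|\gg\sqrt d$. The monotonicity in $p$ that holds in expectation fails on samples: $\theta=(0.8,0.8)$ is detected for $\beta=0$ but not for $\beta=\infty$.

**Corollary 2.** *For every $\beta\in[0,\infty]$, $L_p$ misses a point of the quadrant $\theta_1,\theta_2\ge0$ with SNR $4-2\sqrt2>1.17$. In contrast, $H_5$ detects every $\theta\in\mathbb R^2$ with SNR above $2/\sqrt3<1.16$.*

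## 4. Multilayer Graphs

For $\Lambda\ge1$ consider the *sign patterns* $\theta=\sqrt{\Lambda/T}\,\epsilon$ with $\epsilon\in\{\pm1\}^T$, and put $J=T/(4\Lambda^2)$.

**Theorem 4.** *If a method of order $m$, regular up to $\Lambda$, detects a fraction $\mu$ of the sign patterns, then $m\ge\mu J(2\Lambda)^J$. For $T\ge3$ and integers $1\le q\le T$,*
$$\sqrt{\frac{T}{32q}}\ \le\ \Lambda_T\Big(\tbinom{T+q}{q}\Big)\ \le\ \sqrt{\frac{6T}{q}}.$$

The tradeoff has the shape known from the Kikuchi hierarchy for tensor PCA (Wein et al., 2019). Here it is optimal among all spectral methods of Definition 1.

The lower bound persists when all parameters grow with $n$. We state this for tests that count negative eigenvalues of a pencil. The number of eigenvalues of $\Phi(X)$ below a given level is a difference of two such counts.

**Theorem 5.** *Let $T,m\le n^C$ and $1\le\Lambda\le T$. Let $\mathcal A$ be a pencil of order $m$, depending on $n$, with $\|\mathcal A(s)\|\,\|\mathcal A(s)^{-1}\|=o(1/\eta_n)$. Consider the number of negative eigenvalues of $\mathcal A(X)$. Its laws under a uniformly random sign pattern and under $\theta=0$ have total variation distance at most*
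$$\frac{2m}{J(2\Lambda)^J}+o(1).$$
*In particular, if $T\ge n^a$ with $a>0$, every such test fails for $\Lambda\le c\sqrt T$, where $c=c(a,C)>0$.*

For comparison, take the sum of squares pencil $(\sqrt T+2)I-\sum_t(e_0e_t^\top+e_te_0^\top)\otimes X_t$. Its spectrum at $s$ lies in $[1,2\sqrt T+3]$, and it has negative spectrum at $x^\theta$ once $\Lambda>8\sqrt T$. It satisfies the hypothesis when, for instance, $d_t=\sqrt n$ and $T=n^{1/7}$.

Our results do not cover bounded degrees, the very sparse layers of Lei, Zhang and Zhu, or algorithms that fit their coefficients to the data.

# Appendices

Appendix A passes from random graphs to the operators $x^\theta$. Appendices B to G prove the results in the order stated. We write $A(\theta)=\sum_{t\ge1}\theta_tA_t$.

We will use the following fact repeatedly:
$$\operatorname{sp}\mathcal A(s)\subseteq\operatorname{sp}\big(\mathcal A(s)-A'\otimes P\big)\quad\text{for every Hermitian }A'.\tag{1}$$
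To see it, let $r$ append the letter $1$ on the right. Then $r+r^*$ commutes with every $s_t$ and has no eigenvector. So $\mathcal A(s)$ has no eigenvalue of finite multiplicity, and Weyl's theorem on the essential spectrum gives (1).

## A. Convergence to the Limit Operators

For a random Hermitian $D\times D$ matrix $Y$, put $\bar Y=Y-\mathbb EY$. Let $\sigma^2=\|\mathbb E\bar Y^2\|$ and $\sigma_*^2=\sup_{\|a\|=\|b\|=1}\mathbb E|\langle a,\bar Yb\rangle|^2$, and let $v^2$ be the norm of the covariance matrix of the entries. We quote four results.

- **(F1)** (Bandeira et al., 2023, Theorem 2.10.) Let $Y=M_0+\sum g_iM_i$ with independent standard Gaussians $g_i$. With probability at least $1-e^{-u^2}$, its spectrum lies within $C(\sqrt{\sigma v}\log^{3/4}D+\sigma_*u)$ of the spectrum of $Y_{\rm free}=M_0\otimes1+\sum M_i\otimes(\ell_i+\ell_i^*)$.
- **(F2)** (Brailovskaya and van Handel, 2024, Section 2.2.1.) Let $\bar Y$ be a sum of independent centered Hermitian matrices of norm at most $R$. With probability at least $1-De^{-u}$, the spectra of $Y$ and of a Gaussian matrix with the same mean and covariance have Hausdorff distance at most $C(\sigma_*u^{1/2}+R^{1/3}\sigma^{2/3}u^{2/3}+Ru)$.
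- **(F3)** (Tropp, 2012.) A Gaussian or Rademacher series satisfies $\mathbb P(\|\bar Y\|>u\sigma)\le2De^{-u^2/2}$.
- **(F4)** (Haagerup and Thorbjørnsen, 2005, Theorem 2.4.) Let $a,b$ be self-adjoint tuples in unital $C^*$-algebras. If $\operatorname{sp}\mathcal A(b)\subseteq\operatorname{sp}\mathcal A(a)$ for all pencils with entries in $\mathbb Q+\mathrm i\mathbb Q$, then $a_t\mapsto b_t$ extends to a unital $*$-homomorphism on $C^*(1,a)$.

**Lemma 1.** *Let $m\le n^C$, $\max_t|\theta_t|\le C$, $\|\sum_{t\ge1}A_t^2\|\le1$, $\|A_0\|,\|A'\|\le\log n$, and $\eta_n\ll\gamma\le1$. For every fixed $c$ and all large $n$, with probability at least $1-n^{-c}$, the spectrum of $\mathcal A(Z)-A'\otimes\Pi$ lies within $\gamma$ of*
$$\Sigma=\operatorname{sp}\big(\mathcal A(s)-A'\otimes P\big).$$
*The same holds with $Z$ replaced by $Z\sin\alpha+Z'\cos\alpha$, where $Z'$ is an independent sample with $\theta=0$. The bound is uniform in $T$, $\alpha$ and the coefficients.*

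*Proof.* Let $Y_\nu=\mathcal A(G)-A'\otimes\Pi$. Here the $G_t$ are independent $\nu\times\nu$ GOE matrices with off-diagonal variance $1/\nu$, and $\Pi$ is a real projection of rank $k-1$. For this matrix $\sigma^2\le2$, $\sigma_*^2\le2/\nu$, and $v^2\le\frac2\nu\sum_t\operatorname{Tr}A_t^2\le2m/\nu$.

*Step 1: reduction to $Y_{n-1}$.* Before compression, the noise entries are bounded by $2d_{\min}^{-1/2}$ and have variance $(1+O(\delta))/n$, where $\delta=d_{\min}^{-1/2}+d_{\max}/n$. By (F2), replacing them by Gaussians moves the spectrum by $O(\eta_n)$. Rescale these Gaussians to variance $1/(n-1)$ off the diagonal and $2/(n-1)$ on it. By (F3) this costs $O(\delta\sqrt{\log n})=O(\eta_n)$. Compression to $\mathbf 1^\perp$ then gives $Y_{n-1}$. Since $\gamma$ may be halved, it suffices to treat this matrix.

*Step 2: large $\nu$.* In the free model, $G_t$ becomes $L_t+L_t^*$ with
$$L_t=(2\nu)^{-1/2}\sum_{x,y}(e_{xy}+e_{yx})\otimes\ell_{txy},\qquad L_t^*(a\otimes1)L_{t'}=\delta_{tt'}\frac{(\operatorname{Tr}a)I+a^\top}{\nu}\otimes1 .$$
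Let $V_t$ be the isometry in the polar decomposition of $(1-\Pi)L_t$. The last identity shows that $V_t^*V_{t'}=\delta_{tt'}$ and $\Pi V_t=0$. It also shows that the operators $L_t-V_t$ have orthogonal ranges and norm $O(\nu^{-1/2})$. Hence $\|\sum A_t\otimes(L_t-V_t)\|=O(\nu^{-1/2})$.

The sum over all words $w$ of the spaces $V_w\operatorname{ran}\Pi$ reduces $(V,\Pi)$, and on it $(V,\Pi)$ is a multiple of $(\ell,P)$. On its complement $\Pi=0$, and $\ell_t\mapsto V_t$ extends to a $*$-homomorphism by the universal property of the Cuntz–Toeplitz algebra. By (1), the spectrum of the free model therefore lies within $O(\nu^{-1/2})$ of $\Sigma$.

Fix an integer $B\ge\max(2,2C)$, and note that $\gamma\ge n^{-1/6}$. By (F1), for every $\nu\ge n^B$ the spectrum of $Y_\nu$ lies within $\gamma/2$ of $\Sigma$ with probability at least $1-e^{-\sqrt\nu}$.

*Step 3: extrapolation to $\nu=n-1$.* We use the polynomial method of Chen et al. (2024), which Magee and de la Salle (2024) applied to large coefficients.

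Let $K=6\log n$. For every $\nu$, the median of $\|Y_\nu\|$ is at most $K/2$. This follows from (F3) if $\nu\le n^B$ and from Step 2 otherwise. Gaussian concentration gives
$$\mathbb P(\|Y_\nu\|>K/2+u)\le e^{-\nu u^2/4}.\tag{2}$$

Convolve the indicator of $\{\operatorname{dist}(\cdot,\Sigma)\ge3\gamma/4\}$ with a Gaussian of standard deviation $\gamma/\log n$. The result is entire and is bounded by $2$ on the strip $|\operatorname{Im}z|\le\gamma/\log n$. Approximate it on $[-K,K]$ by Bernstein's theorem and square the approximant. This gives a polynomial $h\ge0$ of degree at most $q=2\lceil\gamma^{-1}\log^4n\rceil\le n^{1/5}$ which satisfies, on $[-K,K]$:

- $h\le2$ everywhere;
- $h\le n^{-\omega(1)}$ within $\gamma/2$ of $\Sigma$;
- $h\ge1/2$ at distance at least $\gamma$ from $\Sigma$.

Outside $[-K,K]$ we have $h(x)\le2(2|x|/K)^q$.

By Wick's formula, $\frac1{m\nu}\mathbb E\operatorname{Tr}h(Y_\nu)=\psi(1/\nu)$ for a polynomial $\psi$ of degree at most $q$. Indeed, a pairing of $2j$ Gaussian factors has weight $\nu^{-j}$ and at most $j+1$ index loops, each contributing $\nu$ or $k-1$. By (2) and Step 2, $\psi(1/\nu)\le3$ for $\nu\ge2q^2$, and $\psi(1/\nu)\le n^{-\omega(1)}$ for $\nu\ge n^B$.

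On $[0,1/\nu_0]$, Markov's inequality reads $\|\psi'\|_\infty\le2q^2\nu_0\|\psi\|_\infty$. The points $1/\nu$ have gaps at most $\nu_0^{-2}$ there. So for $\nu_0\ge2q^2$, the norm $\|\psi\|_\infty$ is at most twice the supremum over these points.

Taking $\nu_0=n^B$ gives $|\psi^{(i)}(0)|\le n^{-\omega(1)}$ for each fixed $i$. Taking $\nu_0=2q^2$ gives $|\psi^{(j)}|\le6(4q^4)^j$ on $[0,\frac1{n-1}]$. Taylor's formula of arbitrary fixed order $j$ now yields $\psi(\frac1{n-1})\le n^{-\omega(1)}$. The probability of an eigenvalue farther than $\gamma$ from $\Sigma$ is at most $2mn\,\psi(\frac1{n-1})+\mathbb P(\|Y_{n-1}\|>K)=n^{-\omega(1)}$. ∎

**Proposition 1.** *Let $F$ be a self-adjoint matrix-valued expression built from sums, products, inverses that exist at $x^\theta$, and continuous functions of self-adjoint elements. Let $F_n=F(X)+o(1)$ be Hermitian, and let $E=\min\operatorname{sp}F(x^\theta)$.*

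1. *The $k-1$ smallest eigenvalues of $F_n$ converge to $E$.*
2. *If all $\xi\in\ker(F(x^\theta)-E)$ have $\xi_\emptyset=0$, the embedding is uninformative.*
3. *If $E$ is an isolated eigenvalue of finite multiplicity and all its eigenvectors have $\xi_\emptyset\ne0$, the embedding is informative.*

*Proof.* By Lemma 1, Borel–Cantelli and (F4), almost surely $(s,P)\mapsto(Z,\Pi)$ extends to a $*$-homomorphism into the bounded matrix sequences modulo null sequences. So identities, operator inequalities and norm bounds pass from $(s,P)$ to $(Z,\Pi)$ up to $o(1)$. In particular $F_n\succeq E-o(1)$.

Choose a finitely supported unit vector $\xi$ whose Rayleigh quotient $E'$ is close to $E$. Write $\xi=b(s)\Omega$ for a column $b$ of polynomials. Then $Pb^*bP=P$ and $Pb^*FbP=E'P$. Hence $b(Z)\Pi$ has rank $k-1$, and $F_n$ has Rayleigh quotient $E'+o(1)$ on its range. This proves 1.

Let $\chi:\mathbb R\to[0,1]$ be continuous and equal to $1$ near $E$. Eventually $\chi(F_n)y=y$ on the embedding, so $\limsup\|(I\otimes\Pi)y\|\le\|(I\otimes P)\chi(F)\|$. In case 2 the right side tends to $0$ as the support of $\chi$ shrinks, because $P$ has finite rank. In case 3, for $\chi$ of small support, $\chi(F)(I\otimes P)\chi(F)\succeq c\,\chi(F)^2$ with $c>0$. This inequality passes to $F_n$. ∎

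## B. Proof of Theorem 1

Say that a pencil $\mathcal A$ *crosses* $\theta$ if $\mathcal A(s)$ is invertible and $\mathcal A(x^{r\theta})$ is singular for some $r\in(0,1]$.

**Lemma 2.** *Suppose that a method of order $m$, regular up to $\Lambda$, detects each of finitely many points of SNR at most $\Lambda$. Then one pencil of order $m$ crosses all of them.*

*Proof.* Choose $z<E(0)$ larger than $E(\theta)$ at all these points. Let $\mathcal A_z$ be $\mathcal A$ with $zI$ subtracted from its first diagonal block. It is invertible at $x^\theta$ exactly when $\Phi(x^\theta)-z$ is. The function $r\mapsto E(r\theta)$ is continuous, so it takes the value $z$. ∎

All our lower bounds rest on the next lemma. Its proof uses the Rota-type similarity of Popescu (1989), and its conclusion is a positivity condition of Pick type (Agler and McCarthy, 2002).

**Lemma 3.** *Suppose that a pencil of order $m$ crosses $\sqrt\Lambda\,e$ for each $e$ in a finite set of unit vectors of $\mathbb R^T$. Then there are unit vectors $u_e\in\mathbb C^m$ and numbers $\lambda_e\in(\Lambda^{-1/2},1)$ with*
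$$\Big[\big(\langle e,e'\rangle-\lambda_e\lambda_{e'}\big)\langle u_e,u_{e'}\rangle\Big]_{e,e'}\succeq0.\tag{3}$$

*Proof.* For $u\in\mathbb C^m$ let $\xi=\mathcal A(s)^{-1}(u\otimes\Omega)$, and define the matrix $G$ by $\xi_\emptyset=Gu$. Fix a word $tw$ and put $\zeta_v=\xi_{vtw}$. The equations for $\xi$ at the words $vtw$ say that $\mathcal A(s)\zeta=A_t\xi_w\otimes\Omega$. Hence $\xi_{tw}=B_t\xi_w$, where $B_t=GA_t$.

Write $B_w$ for the product along the word $w$, so that $\xi_w=B_wGu$. Since $\xi$ is square summable for every $u$, and $B_{wt}=B_wGA_t$, the series $Q=\sum_wB_wB_w^*$ converges. It satisfies $Q=I+\sum_tB_tQB_t^*$. So the matrices $C_t=Q^{-1/2}B_tQ^{1/2}$ obey
$$\sum_tC_tC_t^*=I-Q^{-1}\prec\kappa^2I\quad\text{for some }\kappa<1.$$

Let $\mathcal A(x^{re})=\mathcal A(s)-rA(e)\otimes P$ be singular, where $0<r\le\sqrt\Lambda$. As a finite rank perturbation of an invertible operator, it has a kernel vector $\xi\ne0$. Then $\xi_\emptyset\ne0$ and $\xi_\emptyset=r\sum_te_tB_t\xi_\emptyset$. Normalize $Q^{-1/2}\xi_\emptyset$ to obtain $u_e$, and put $\lambda_e=1/(\kappa r)>\Lambda^{-1/2}$. For all scalars $c_e$,
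$$\kappa\sum_ec_e\lambda_eu_e=\sum_tC_t\sum_ec_ee_tu_e .$$
Therefore
$$\Big\|\sum_ec_e\lambda_eu_e\Big\|^2\le\sum_t\Big\|\sum_ec_ee_tu_e\Big\|^2,$$
which is (3). For a single $e$ the inequality is strict, so $\lambda_e<1$. ∎

*Proof of Theorem 1.* Suppose that $m+1$ of the segments contain detected points. Apply Lemmas 2 and 3 to their directions. Let $M$ be the matrix in (3), which has positive diagonal. Put $\tau=\cos(\pi/N)$ and
$$R_{ee'}=\frac1{\langle e,e'\rangle-\lambda_e\lambda_{e'}}.$$
We have $\cos(2\pi/N)<\tau<\lambda_e\lambda_{e'}<1$. So the off-diagonal entries of $R$ are negative, and every entry exceeds $1/(\langle e,e'\rangle-\tau)$. Each row sum of $R$ therefore exceeds
$$\sum_{j=0}^{N-1}\frac1{\cos(2\pi j/N)-\tau}=\frac{\mathsf T_N'(\tau)}{1-\mathsf T_N(\tau)}=0.$$
Here $\mathsf T_N$ is the Chebyshev polynomial. The roots of $\mathsf T_N-1$, with multiplicity, are the numbers $\cos(2\pi j/N)$, and $\tau$ is a local minimum of $\mathsf T_N$.

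Thus $R$ is strictly diagonally dominant, hence positive definite. By the Schur product theorem, the Gram matrix of the $u_e$ satisfies
$$R\circ M\succeq\lambda_{\min}(R)\operatorname{diag}(M)\succ0.$$
This gives $m+1$ independent vectors in $\mathbb C^m$, a contradiction.

Now let $\{r\theta:0\le r\le1\}$ be a segment with no detected point, and put $z=E(0)$. By (1) applied to $\mathcal A_z$, we have $E(r\theta)=z$ for all $r$. By hypothesis $U=\mathcal A_z(s)$ is injective. If $z$ is an eigenvalue of $\Phi(x^{r\theta})$, then $r\ne0$ and there is $\xi_r\ne0$ with $U\xi_r=r(A(\theta)\otimes P)\xi_r$.

These vectors are linearly independent. Indeed, applying $A(\theta)\otimes P$ to a shortest relation $\sum c_r\xi_r=0$ and using injectivity gives $\sum c_rr^{-1}\xi_r=0$, and hence a shorter relation. The vectors $U\xi_r$ lie in $\mathbb C^m\otimes\Omega$, so there are at most $m$ such values of $r$. At all other points, part 2 of Proposition 1 applies. ∎

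## C. Proof of Theorem 2

The operator below is a Bethe Hessian with matrix weights. Operators of this form occur in Lehner's (1999) formula and in linearized message passing (Yang, Sen and Lu, 2026). We choose weights that serve all directions $\theta$ at once.

**Lemma 4.** *Let $B_1,\dots,B_T$ be Hermitian, with $\sum_tB_tMB_t=M$ for some $M\succ0$. Then*
$$H=\Big(I+\sum_tB_t^2\Big)\otimes I-\sum_tB_t\otimes X_t$$
*has $E(0)=0$, and it detects $\theta$ if and only if $\lambda_{\max}(B(\theta))>1$. In that case its embedding is informative.*

*Proof.* With $Y=\sum B_t\otimes\ell_t$ we have $H(s)=(1-Y)^*(1-Y)$. Hence
$$\langle\xi,H(x^\theta)\xi\rangle=\|(1-Y)\xi\|^2-\langle\xi_\emptyset,B(\theta)\xi_\emptyset\rangle\ge\langle\xi_\emptyset,(I-B(\theta))\xi_\emptyset\rangle.\tag{4}$$
So $E(\theta)\ge0$ whenever $B(\theta)\preceq I$.

Let $\Psi$ be the positive map $M'\mapsto\sum B_tM'B_t$. Since it fixes $M$, the iterates $\Psi^j(I)$ stay between two positive multiples of $I$. For a unit vector $u$, the vectors $Y^j(u\otimes\Omega)$ are orthogonal, with squared norms $\langle u,\Psi^j(I)u\rangle$. Put $\xi^r=\sum_jr^jY^j(u\otimes\Omega)$. As $r\uparrow1$,
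$$\|\xi^r\|\to\infty,\qquad\|(1-Y)\xi^r\|^2=1+(1-r)^2\|Y\xi^r\|^2\to1.$$
This gives $E(0)=0$. It also gives $\langle\xi^r,H(x^\theta)\xi^r\rangle\to1-\langle u,B(\theta)u\rangle$, so $E(\theta)<0$ if $\lambda_{\max}(B(\theta))>1$.

In that case $E(\theta)$ lies below the essential spectrum, and by (4) its eigenvectors have $\xi_\emptyset\ne0$. Part 3 of Proposition 1 applies. ∎

*Proof of Theorem 2.* The matrix $H_m$ corresponds to $B_1=(S+S^\top)/(2\sqrt\tau)$ and $B_2=(S-S^\top)/(2\mathrm i\sqrt\tau)$. Then $\Psi(M)=(SMS^\top+S^\top MS)/(2\tau)$, which fixes $M=\operatorname{diag}\big(\sin\frac{j\pi}{m+1}\big)_{j=1}^m$. A diagonal unitary conjugates $B(\theta)$ to $|\theta|B_1$, whose largest eigenvalue is $|\theta|\sqrt\tau$. Apply Lemma 4. ∎

## D. Proof of Theorem 3

**Removing the degrees.** Let $e=\mathbf 1/\sqrt n$. In each layer the degree matrix satisfies $\|D/d-I\|\to0$ by Chernoff's bound. Also $\|W-\mathbb EW\|=O(\sqrt d)$ (Lei and Rinaldo, 2015, Theorem 5.2), so $\|W-dee^\top\|=O(\sqrt d)$.

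Since $De=We$, we get $\|(D/d)^{\pm1/2}e-e\|=O(d^{-1/2})$. So the unit vector $u\propto D^{1/2}e$, which is fixed by $\bar W=D^{-1/2}WD^{-1/2}$, equals $e+O(d^{-1/2})$. In the compression of $\sqrt d\,\bar W$ to $u^\perp$, the part $dee^\top$ of $W$ contributes $O(d^{-1/2})$. Extending $X_t$ by zero on $e$, we obtain
$$\sqrt d\,\bar W^+=\sqrt d\,u_+u_+^\top+\tilde X_1,\qquad-\sqrt d\,\bar W^-=-\sqrt d\,u_-u_-^\top+\tilde X_2,$$
where $\tilde X_t=X_t+o(1)$ and $\tilde X_1u_+=\tilde X_2u_-=0$. Put $\kappa=(1+\varepsilon)\sqrt d$.

**The case $\beta=\infty$.** Let $\lambda$ be the larger of the two numbers $\lambda_{\max}(\tilde X_t)$, with unit eigenvector $v$. Let $\rho=(1+\varepsilon-\lambda/\sqrt d)^p$. Apart from the direction $u_+$ in the first summand, both summands of $2L_p^p$ are at most $\rho I$. Moreover $2L_p^p\succeq\rho(u_+u_+^\top+vv^\top)$, and $\langle u_+,v\rangle\to0$.

So the second largest eigenvalue of $L_p^p$ lies in $[\rho/4,\rho]$. As $4^{1/|p|}=1+o(1/\kappa)$, we get $\sqrt d\,(\lambda_2(L_p)-1-\varepsilon)=-\lambda+o(1)$. By Proposition 1, $\lambda_{\max}(X_t)$ tends to $\theta_t+1/\theta_t$ if $\theta_t>1$, and to $2$ otherwise. This proves the claim.

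**Reduction for $\beta<\infty$.** Let $f_n(x)=\frac\kappa{|p|}\big((1-x/\kappa)^p-1\big)$. Then $f_n\to f$ locally uniformly, and
$$L_p=(1+\varepsilon)I-d^{-1/2}f_n^{-1}(F_n/2),\qquad F_n=f_n(\sqrt d\,\bar W^+)+f_n(-\sqrt d\,\bar W^-).$$
With $F(X)=f(X_1)+f(X_2)$ and $K_\pm=|f_n(\pm\sqrt d)|$, we have
$$F_n=K_+u_+u_+^\top-K_-u_-u_-^\top+F(X)+o(1).$$
Convexity gives $K_-\le\sqrt d$. Since $f_n''\ge1/\kappa$ on $[0,\kappa)$, also $K_+\ge\sqrt d+d/(2\kappa)$. Hence $K_+-K_-\to\infty$.

Split the space as $\mathbb Ru_+\oplus u_+^\perp$. The corner entry of $F_n$ tends to infinity, its off-diagonal block is $O(1)$, and its remaining block is the compression of $F(X)$ up to $o(1)$. So the top eigenvector is $e+o(1)$. The restriction of $F_n$ to its complement, carried to $\mathbf 1^\perp$ by a rotation $I+o(1)$, equals $F(X)+o(1)$. By Proposition 1, applied to $-F$, it remains to study the top of the spectrum of $F(x^\theta)$.

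**One ray.** Let $\mathsf J_a$ be the adjacency operator of the half-line $\{0,1,\dots\}$ plus $ae_0e_0^\top$. Its spectral measure at $e_0$ is $\mu_a$. Put $M_a=f(y)-f(\mathsf J_a)$, so that $g(a)=\langle e_0,M_a^{-1}e_0\rangle$.

The vector $\zeta^*=M_0^{-1}e_0/g(0)$ has $\zeta^*_0=1$. In block notation for $f(\mathsf J_0)$ on $\mathbb Ce_0\oplus e_0^\perp$,
$$\frac{\int h^2d\mu_0}{(\int h\,d\mu_0)^2}=\|\zeta^*\|^2=1+\|(f(y)-f_{11})^{-1}f_{10}\|^2.$$
The right side is strictly decreasing in $y$. The left side tends to $\infty$ as $y\downarrow2$ and to $1$ as $y\to\infty$. So $y$ exists and is unique, and $\|\zeta^*\|^2=2$.

We claim that
$$\phi(a)=\inf\{\langle\zeta,M_a\zeta\rangle:\zeta_0=1\}.\tag{5}$$

- For $a<a_*$ we have $M_a\succ0$, and (5) is the Cauchy–Schwarz inequality.
- For $a=a_*$, the operator $M_a\succeq0$ annihilates $(a^{-j})_j$.
- For $a>a_*$, $M_a$ is invertible with exactly one negative eigenvalue. If $g(a)\ne0$, the space splits $M_a$-orthogonally as $\mathbb CM_a^{-1}e_0\oplus e_0^\perp$. The form takes a negative value on $e_0^\perp$ exactly when $g(a)>0$, which gives (5). If $g(a)=0$, the form is unbounded below on $e_0+\mathbb RM_a^{-1}e_0$.

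**Gluing the rays.** This step is a variational form of conditionally free convolution (Bożejko et al., 1996). The operator $x_t^\theta$ is a direct sum over the rays $\{t^jw\}_{j\ge0}$, where $w$ does not begin with $t$. It acts as $\mathsf J_{\theta_t}$ if $w=\emptyset$ and as $\mathsf J_0$ otherwise.

The empty word is the root of two rays, and we write $\xi^{(1)},\xi^{(2)}$ for the restrictions of $\xi$ to them. Every other word $w$ is the root of exactly one ray, with restriction $\xi^{[w]}$. For $z=2f(y)-\phi(0)$,
$$\langle\xi,(z-F(x^\theta))\xi\rangle=\sum_{t=1}^2\langle\xi^{(t)},M_{\theta_t}\xi^{(t)}\rangle-\phi(0)|\xi_\emptyset|^2+\sum_{w\ne\emptyset}Q(\xi^{[w]}),\tag{6}$$
where the form $Q(\zeta)=\langle\zeta,M_0\zeta\rangle-\phi(0)|\zeta_0|^2$ is nonnegative and vanishes on $\zeta^*$. By (5), $z-F(x^\theta)\succeq\Delta P$ whenever $\Delta$ is finite.

Conversely, prescribe $\xi^{(1)}$ and $\xi^{(2)}$ with $\xi_\emptyset=1$. Extend them outwards by $\xi^{[w]}=\xi_w(r\zeta^*+(1-r)e_0)$, where $r<1$. As $\|\zeta^*\|^2=2$, the squared norm of each new generation is $r^2$ times that of the previous one. The last sum in (6) is therefore $O((1-r)^2/(1-r^2))$, which tends to $0$ as $r\uparrow1$.

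If $\Delta<0$, this makes (6) negative for a suitable choice, so $\max\operatorname{sp}F(x^\theta)>z$. For $\xi^{(t)}=\zeta^*$, the form stays bounded while $\|\xi\|\to\infty$, so always $\max\operatorname{sp}F(x^\theta)\ge z$. Hence the maximum equals $z$ exactly when $\Delta\ge0$, which includes $\theta=0$.

If $\Delta>0$, the inequality $z-F\succeq\Delta P$ gives the hypothesis of part 2 of Proposition 1. If $\Delta<0$, the top of the spectrum is a discrete eigenvalue, because $F(x^\theta)-F(s)$ is compact. The off-diagonal entries of $F(x^\theta)$ are nonnegative, and they are positive along the edges of the tree of words. By the Perron–Frobenius argument the top eigenvector is unique and strictly positive, so part 3 applies.

Finally, for $\beta=0$ we have $\zeta^*=(a_*^{-j})_j$. Thus $a_*=\sqrt2$ and $\phi(a)=\sqrt2-a$. ∎

## E. Proof of Corollary 2

The statement about $H_5$ is Theorem 2. Let $R=\sec(\pi/8)$, so that $R^2=4-2\sqrt2$, and let $a=R/\sqrt2<1$. We show that $L_p$ misses $(R,0)$ or $(a,a)$. For $\beta=\infty$ it misses $(a,a)$.

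Let $\beta<\infty$ and suppose that $(R,0)$ is detected. Then $a_*<R$, so $1/a_*=\cos\alpha$ with $0<\alpha<\pi/8$, and $a<\cos\alpha$. It suffices to prove $g(a)<2g(0)$.

All integrals below are against $\mu_0$. The density of $\mu_a$ is $k_a=\sum_ja^jU_j$, where the $U_j$ are the orthonormal Chebyshev polynomials. The function $c=h/g(0)-1$ has mean $0$ and variance $1$, and we need $\int ck_a<1$.

Standardizing $w=1/(y-x)$ gives $b=\sin\alpha\sum_{j\ge1}(\cos\alpha)^{j-1}U_j$. Since $a(\cos\alpha+\sin\alpha)=R\cos(\frac\pi4-\alpha)<1$,
$$\int bk_a=\frac{a\sin\alpha}{1-a\cos\alpha}<1.$$
It remains to show that $\int(b-c)k_a\ge0$. For $\beta=0$ we have $b=c$.

For $\beta>0$, $h$ is proportional to $1/(1-e^{-\beta/w})$. Its derivative in $w$ is proportional to $(u/\sinh u)^2$ with $u=\beta/(2w)$. So $c$ is increasing and convex in $w$. On the other hand, $k_a=a^{-1}w/(1+(a+1/a-y)w)$ is increasing and concave in $w$.

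It follows that $k_a$ is a concave function of $b+c$, and that $\{b\ge c\}$ is a nondegenerate interval. Let $l$ be the affine function of $b+c$ that agrees with $k_a$ at the ends of this interval. Then $(b-c)(k_a-l)\ge0$ everywhere. Also $\int(b-c)l=0$, because $b$ and $c$ have equal means and variances. ∎

## F. Proof of Theorem 4

**Lemma 5.** *If a pencil of order $m$ crosses a fraction $\mu$ of the sign patterns, then $m\ge\mu J(2\Lambda)^J$.*

The argument is in the spirit of Samorodnitsky's (2001) lower bound for Delsarte's linear program.

*Proof.* Apply Lemma 3 to the crossed directions $\epsilon/\sqrt T$. Put $F(\epsilon)=u_\epsilon u_\epsilon^*$ for crossed $\epsilon$, and $F(\epsilon)=0$ otherwise. In the Hilbert–Schmidt norm, its Fourier coefficients satisfy
$$\sum_{S\subseteq[T]}\|\hat F(S)\|^2=\mu,\qquad\|\hat F(\emptyset)\|^2\ge\frac{(\operatorname{Tr}\hat F(\emptyset))^2}m=\frac{\mu^2}m.$$

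Let $\rho=1/(2\Lambda)$, so that $J=T\rho^2$. The kernel $K(\epsilon,\epsilon')=\prod_t(1+\rho\epsilon_t\epsilon_t')$ is positive semidefinite and has nonnegative entries. Multiply (3) entrywise by $K(\epsilon,\epsilon')\overline{\langle u_\epsilon,u_{\epsilon'}\rangle}$ and sum all entries. The Schur product theorem and $\lambda_\epsilon\lambda_{\epsilon'}\ge2\rho$ give
$$0\le\mathbb E_{\epsilon,\epsilon'}\Big[\Big(\frac{\langle\epsilon,\epsilon'\rangle}T-2\rho\Big)K(\epsilon,\epsilon')\,\langle F(\epsilon),F(\epsilon')\rangle\Big].$$
At a set of size $j$, the Fourier coefficient of $(\langle\epsilon,\epsilon'\rangle/T-2\rho)K$ equals
$$\frac jT\rho^{j-1}+\frac{T-j}T\rho^{j+1}-2\rho^{j+1}\le\rho^{j+1}\Big(\frac jJ-1\Big).$$
Separating the empty set, we obtain
$$\frac{\mu^2}m\le\mu\sup_{x\ge0}\frac{x\rho^{J+x}}J=\frac{\mu\rho^J}{eJ\log(1/\rho)}\le\frac{\mu\rho^J}J.\qquad∎$$

*Proof of Theorem 4.* The first claim follows from Lemmas 2 and 5.

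**Lower bound.** Suppose that a method of order $\binom{T+q}q$ detects every $\theta$ of SNR $\Lambda\le\sqrt{T/(32q)}$. Lemma 3 forces $\Lambda>1$. Write $J=cq$, so that $c\ge8$. Then
$$(4\Lambda^2)^{cq/2}\le\tbinom{T+q}q\le(2eT/q)^q=(2ec\cdot4\Lambda^2)^q.$$
This implies $2^{c-2}\le2ec$, which is false for $c\ge8$.

**Upper bound.** We use the truncation behind the sphere packing bound of Kabatiansky and Levenshtein (1978). Let $\mathcal P\subset L^2(\mathbb S^{T-1})$ be the space of polynomials of degree at most $q$, so that $\dim\mathcal P\le\binom{T+q}q$. Let $M_t$ be multiplication by the coordinate $\omega_t$, compressed to $\mathcal P$.

Let $p_j$ be the orthonormal Gegenbauer polynomials of this sphere. Their Jacobi matrix has zero diagonal and off-diagonal entries $a_j>0$, with
$$a_j^2=\frac{j(j+T-3)}{(2j+T-2)(2j+T-4)}.$$
Let $\tau$ be the largest eigenvalue of its truncation to degrees $0,\dots,q$. Then $\tau\ge a_q\ge\sqrt{q/(6T)}$. The Perron vector defines $\varphi=\sum_{j\le q}\varphi_jp_j$ with all $\varphi_j>0$, and $(x-\tau)\varphi(x)$ is a multiple of $p_{q+1}$.

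By the addition formula, the kernel $p_j(\langle\omega,\omega'\rangle)$ is a positive multiple of the projection onto the harmonics of degree $j$. So the operator $M$ with kernel $\varphi(\langle\omega,\omega'\rangle)$ is positive definite on $\mathcal P$. The operator $\sum_tM_tMM_t$ is the compression of the kernel $\langle\omega,\omega'\rangle\varphi(\langle\omega,\omega'\rangle)$, and hence equals $\tau M$. Likewise, for each unit vector $e$, the function $\varphi(\langle e,\cdot\rangle)$ is an eigenvector of $\sum_te_tM_t$ with eigenvalue $\tau$.

Lemma 4 with $B_t=M_t/\sqrt\tau$ gives a method that detects every $\theta$ with $|\theta|^2>1/\tau$. A direct sum with an identity block brings its order to exactly $\binom{T+q}q$. ∎

## G. Proof of Theorem 5

Normalize $\|\mathcal A(s)\|=1$. Compressing $\mathcal A(s)^2$ to $\mathbb C^m\otimes\Omega$ gives $A_0^2+\sum_tA_t^2\preceq I$. Let $2\gamma=\|\mathcal A(s)^{-1}\|^{-1}$, so that $\gamma\gg\eta_n$.

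Discard the sign patterns crossed by the pencil $(\mathcal A+\gamma)\oplus(\mathcal A-\gamma)$, which has order $2m$. Discard also those with $\|A(\theta)\|>\log n$. By Lemma 5 and (F3), the discarded fraction is at most $2m/(J(2\Lambda)^J)+o(1)$.

Fix a remaining $\theta$. The distance from $0$ to $\operatorname{sp}\mathcal A(x^{r\theta})$ is continuous in $r\in[0,1]$. It starts at $2\gamma$ and never equals $\gamma$, so it stays above $\gamma$.

Let $X'$ be an independent sample with $\theta=0$, and consider the path
$$\alpha\mapsto\mathcal A(X\sin\alpha+X'\cos\alpha),\qquad0\le\alpha\le\pi/2.$$
It is $n^{O(1)}$-Lipschitz. Apply Lemma 1, with tolerance $\gamma/2$ and $A'=A(\theta)\sin\alpha$, on a sufficiently fine grid of $n^{O(1)}$ angles. With probability $1-o(1)$, uniformly in $\theta$, the whole path consists of invertible matrices. Then $\mathcal A(X)$ and $\mathcal A(X')$ have equally many negative eigenvalues. This coupling proves the total variation bound.

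For the last claim, $(2\Lambda)^J=(T/J)^{J/2}$ is increasing in $J\le T/4$. If $\Lambda\le c\sqrt T$, then $J\ge1/(4c^2)$. So the bound tends to $0$ as soon as $a/(8c^2)>C$. ∎
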